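# Bi-Lipschitz Single-Level Versions of Pessimistic Bilevel Problems with Convex Polynomial Followers

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-level reformulations of pessimistic bilevel problems carry optimal points and multipliers of the follower as variables. In general these are neither unique nor continuous in the leader's decision. As a result, the reformulations have local minimal points and stationary points that mean nothing for the original problem.

We remove this defect at polynomial cost for the following class. The data are rational polynomials of fixed degree, the leader's feasible set is compact, the follower's problems are convex with nonempty bounded feasible sets, and the leader's objective is concave in the follower's variable. For any rational tolerance $\varepsilon\ge 0$ of the follower, we construct in polynomial time a program with linear objective and quadratic constraints. If the pessimistic value function is continuous, the objective equals this function and all auxiliary variables are uniquely determined, continuous functions of the leader's decision. If the value function is Lipschitz continuous, as it is for $\varepsilon>0$ under Slater's condition, they are nonexpansive functions.

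In the latter case the two problems are bi-Lipschitz copies of each other. They have corresponding local minimal points, regular and limiting stationary points, growth orders and Kurdyka–Łojasiewicz exponents. The construction is exact, but it generates doubly exponentially small numbers and is not proposed as a numerical method.

**Keywords:** Pessimistic bilevel programming, single-level reformulation, bi-Lipschitz equivalence, stationarity, facial reduction, deflation

## 1 Introduction

In a bilevel problem a leader picks $x\in X\subseteq\mathbb R^n$, and a follower responds by solving

$$\underset{y}{\text{minimize}}\ \ f(x,y)\quad\text{s.t.}\quad y\in M(x)\triangleq\{y\in\mathbb R^p\mid h(x,y)\le 0\}.\tag{1}$$

Let $\varphi(x)$ be the optimal value of (1), and let $S_\varepsilon(x)\triangleq\{y\in M(x)\mid f(x,y)\le\varphi(x)+\varepsilon\}$. A leader with objective $F$ who guards against every $\varepsilon$-optimal response faces the Pessimistic Bilevel Problem

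$$\underset{x}{\text{minimize}}\ \ \psi_\varepsilon(x)\triangleq\max_{y\in S_\varepsilon(x)}F(x,y)\quad\text{s.t.}\quad x\in X.\tag{PBP$_\varepsilon$}$$

The original problem has $\varepsilon=0$. Positive tolerances serve to obtain solvability [16, 22].

For $\varepsilon>0$, under convexity assumptions and Slater's condition, Lampariello, Sagratella and Stein [13] pass from (PBP$_\varepsilon$) to its *standard* version, then to a game with two followers, and finally to a mathematical program with complementarity constraints (MPCC). All four problems have corresponding global minimal points. Each step, however, may create local minimal points. In [13, Example 4.3] such a point lies over the global *maximal* point of $\psi_\varepsilon$. The authors regard additional local solutions as a price of their approach. They leave stationary points to future work, since nonsmoothness gives rise to several competing stationarity concepts.

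The same phenomenon is known for optimistic problems [7, 8] and for other treatments of pessimistic ones [1]. Its cause is the instability of the added variables, see [4, 14]. Later approaches to pessimistic problems include Zeng's reformulation [23], its relaxed MPCC version by Parra and Salas [17], and the complementarity-free model of Stein and Zemkoho [20]. Their single-level problems also keep points and multipliers of the inner problems as variables.

We ask whether (PBP$_\varepsilon$) has a small single-level version that is a *bi-Lipschitz copy* of it. Such a version preserves every property that can be expressed through objective values and distances up to constant factors, so no choice among the corresponding stationarity concepts has to be made. Theorem 2.3 gives a positive answer for the class of [13] with rational polynomial data of fixed degree. More generally, it needs neither $\varepsilon>0$ nor a constraint qualification, but only Lipschitz continuity of $\psi_\varepsilon$, which is necessary.

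The issue is the size. The graph of a continuous semialgebraic function on a compact set is a finite union of basic closed sets [5, Theorem 2.7.2], and this yields a version of the desired kind by quantifier elimination. But already $\psi_\varepsilon(x)=\sum_j(1+x_j^2)^{1/2}$, which arises when $M(x)$ is a product of discs, has algebraic degree $2^n$. The closest results of polynomial size that we are aware of in the literature concern piecewise linear value functions: [21] represents support functions of $0/1$ polytopes with small extended formulations by small $(\max,+,-)$ circuits. Here the functions are nonlinear, and every coefficient may depend on $x$.

Section 2 states the assumptions and the main theorem, and section 3 introduces the systems we work with. In section 4 we build a regularized solver for convex polynomial programs. It is locally Lipschitz in the data, and for each instance it is *exact* once its parameter $\tau>0$ is small enough. It adapts deflation [11, 15] and facial reduction [3, 6]. The threshold for $\tau$ need not be bounded away from zero on $X$. Section 5 shows that one of $n+1$ adaptively chosen values of $\tau$ nevertheless always succeeds. This argument is related to the decomposition into scales in [10] and to the use of rapidly growing sequences in [12]. Section 6 collects the relations between the two problems, section 7 contains final remarks, and an appendix proves three semialgebraic estimates.

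Norms are Euclidean unless stated otherwise, and $D^+$ is the pseudoinverse of $D$. The regular and limiting subdifferentials $\hat\partial,\partial$ and normal cones $\hat N,N$ are those of [19].

## 2 Blanket assumptions and the main result

We fix an integer $d\ge2$ and assume throughout:

(i) $X$ is given by finitely many polynomial inequalities, and these polynomials, as well as $F$, $f$ and the $h_i$, have rational coefficients and degree at most $d$;

(ii) $X$ is nonempty and compact, and $M(x)$ is nonempty and bounded for every $x\in X$;

(iii) $f(x,\bullet)$, $h_i(x,\bullet)$ and $-F(x,\bullet)$ are convex on $\mathbb R^p$ for every $x\in X$.

Our algorithm does not verify these assumptions. Polynomial time refers to the Turing model, and the polynomial may depend on $d$. By *Slater's condition* we mean that for every $x\in X$ some $y$ satisfies $h(x,y)<0$. The following fact is standard.

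**Proposition 2.1** *Under Slater's condition, $\varphi$ and $\psi_\varepsilon$ are Lipschitz continuous on $X$ for every $\varepsilon>0$.*

**Proof.** A Slater point $\hat y$ of $M(\bar x)$ remains one, with a uniform margin, for $x\in X$ near $\bar x$. For such $x$ the sets $M(x)$ lie in a common closed ball. Otherwise, limits of segments starting at $\hat y$ would make $M(\bar x)$ unbounded.

Hence the multipliers of (1) have sum at most some constant $K$ near $\bar x$. So $\varphi(x)$ is the minimum of $f(x,\bullet)+K\max\{0,\max_i h_i(x,\bullet)\}$ over the ball, and $\varphi$ is locally Lipschitz.

The system $h\le0$, $f-\varphi-\varepsilon\le0$ has a Slater point at $\bar x$, on the segment between an optimal point and $\hat y$. The same argument therefore applies to $\psi_\varepsilon$. Finally, $X$ is compact. □

Optimal points and multipliers do not share this regularity.

**Example 2.2** Let $X=[-1,1]$.

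- For $f=xy$ and $M(x)=[-1,1]$, the mapping $S_0$ has no continuous selection.
- For $f=y^4-4xy$ and $M(x)=[-2,2]$, the unique optimal point $x^{1/3}$ is not Lipschitz.
- For $f=y$ and $h=(x-y,-x-y,y-2)$, the multipliers jump at $x=0$.

In none of these cases does the feasible set of the MPCC from [13] even contain a Lipschitz graph over $X$. □

**Theorem 2.3** *Given data satisfying the blanket assumptions and a rational $\varepsilon\ge0$, one can compute in polynomial time a problem*

$$\underset{x,t,u}{\text{minimize}}\ \ t\quad\text{s.t.}\quad(x,t,u)\in\Omega,\tag{SL$_\varepsilon$}$$

*where $\Omega$ is defined by equations and weak inequalities of degree at most two, such that the following assertions hold:*

*(i) if $\psi_\varepsilon$ is continuous on $X$, then there is a continuous map $u$ with*

$$\Omega=\Lambda(X),\qquad \Lambda(x)\triangleq(x,\psi_\varepsilon(x),u(x));$$

*(ii) if $\psi_\varepsilon$ is Lipschitz on $X$ with constant $\ell$, then $u$ is nonexpansive, so that*

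$$\|x-x'\|\le\|\Lambda(x)-\Lambda(x')\|\le\sqrt{2+\ell^2}\,\|x-x'\|\qquad\forall x,x'\in X.\tag{2}$$

*In particular, (ii) applies whenever $\varepsilon>0$ and Slater's condition holds.*

Since $\psi_\varepsilon$ is a component of $\Lambda$, its continuity is necessary for $\Lambda$ to be a homeomorphism, and its Lipschitz continuity is necessary for (2). The proof occupies sections 3 to 5.

## 3 Lifts and their size

A *system* is a finite list of constraints $P=0$ or $P\ge0$, where each $P$ is an integer polynomial of degree at most two. Let $\Phi$ be a map on a set $C$. A system in variables $(c,u)$ is a *lift* of $\Phi$ if

- it has exactly one solution $u(c)$ for every $c\in C$,
- the map $u$ is locally Lipschitz on $C$, and
- $\Phi(c)$ is a subvector of $u(c)$.

We call $\Phi$ *liftable* if a lift can be written down in time polynomial in the size of the data defining $\Phi$.

Rational constants, sums, products and solutions of nonsingular linear systems are liftable. So is $u=\max\{a,b\}$, through $u\ge a$, $u\ge b$, $(u-a)(u-b)=0$. Lifts can be composed, and their sizes add up.

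All polynomials in our constructions are given by straight-line programs. Their partial derivatives, and the coefficients of characteristic polynomials and adjugates of polynomial matrices, have programs of polynomial length. A constraint of higher degree becomes a system once we name the intermediate results of its program. The new variables are then polynomials in the old ones.

We say that a set has *format* $L\ge 2$ if it is a Boolean combination of sign conditions on at most $2^L$ integer polynomials in at most $L$ variables, with degrees and coefficient bit lengths at most $2^L$. We use the following consequence of effective quantifier elimination [2, Theorem 14.16]:

> Coordinate projections of a set of format $L$ have format $L^{O(1)}$.

Thus a bounded number of projections and Boolean operations keeps the format polynomial.

**Lemma 3.1** *There is a polynomial $\pi$ such that the following assertions hold for every integer $E\ge2^{\pi(L)}$.*

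*(i) Let $\alpha:Z\to[0,\frac12]$ and $\beta:Z\to[0,\infty)$ have graphs of format $L$, and let $\inf\{\beta(z)\mid\alpha(z)\ge s\}>0$ for every $s>0$. Then $\beta\ge\alpha^E$ on $Z$. The condition on the infimum holds if $Z$ is compact, $\alpha$ and $\beta$ are continuous, and $\beta(z)=0$ implies $\alpha(z)=0$.*

*(ii) Let the graph of $a:(0,\frac12]\to\mathbb R$ be obtained from a set of format $L$ by fixing some variables at real values. If $a(\tau)\to a^*\in\mathbb R$ as $\tau\searrow0$, then $a(\tau^E)-a^*=O(\tau^2)$.*

*(iii) Let $Q_0,\dots,Q_n$ be integer polynomials in $n\le L$ variables, with degrees and coefficient bit lengths at most $2^L$. Then no $x\in\mathbb R^n$ satisfies*

$$0<|Q_0(x)|\le2^{-E},\qquad 0<|Q_{j+1}(x)|\le|Q_j(x)|^E\quad(j=0,\dots,n-1).$$

Assertion (i) is an effective Łojasiewicz inequality. The short proofs are given in appendix A.

By a *large exponent* we mean a power of two whose logarithm is a sufficiently large fixed polynomial in the size of the objects at hand. It can be computed from that size alone. For a large exponent $E$, the map $\tau\mapsto\tau^E$ is liftable by repeated squaring.

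## 4 How to solve convex programs exactly with a positive regularization parameter

Let $T\triangleq(0,\frac12]$. A *family* on $C$ is a liftable map $A$ on $C\times T$. It *reaches* a map $\Phi$, defined on some $C_0\subseteq C$, if for every $c\in C_0$

$$A(c,\tau)=\Phi(c)\quad\text{for all sufficiently small }\tau.$$

The threshold may depend on $c$, and $\Phi$ may be discontinuous.

We chain families by feeding the output of one into the next, with the same $\tau$. This is legitimate if the output lies in the next domain $C$ for *all* $\tau$. If the reached value also lies in the next set $C_0$, the chain reaches the composed map, because the second input is eventually constant. Large exponents inside a family depend only on that family, and not on what precedes it. Hence chains of polynomially many families have polynomial size.

### 4.1 From limits to exact values

For a $k\times k$ matrix $D$ write

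$$\det(D+sI)=\sum_{j=0}^k\chi_j(D)s^j,\qquad s\operatorname{adj}(D+sI)=\sum_{j=0}^kA_j(D)s^j.$$

Let $D$ be symmetric positive semidefinite, let $\nu=\dim\ker D$, and let $\Pi(D)$ be the orthogonal projector onto $\ker D$. Diagonalization shows that

$$\nu=\min\{j\mid\chi_j(D)\ne0\},\qquad\chi_\nu(D)>0,\qquad A_\nu(D)=\chi_\nu(D)\,\Pi(D).\tag{3}$$

**Lemma 4.1** *The following assertions hold:*

*(i) let the family $\zeta(c,\tau)$ converge to $\zeta^*(c)$ as $\tau\searrow 0$ for every $c\in C_0$, and let $e$ be a polynomial; then the indicator of $e(c,\zeta^*(c))\ne0$ is reached by a family with values in $[0,1]$;*

*(ii) on symmetric positive semidefinite matrices, $\Pi(D)$ and $D^+$ are reached by families defined for all square matrices.*

**Proof.** (i) By Lemma 3.1 (ii), $z\triangleq\zeta(c,\tau^E)=\zeta^*(c)+O(\tau^2)$ for a large exponent $E$. Take $\min\{1,\max\{0,|e(c,z)|/\tau-1\}\}$.

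(ii) By (i) and (3) we reach the indicators $b_j$ of $\nu=j$. Then $\sum_jb_jA_j(D)/\max\{\tau,\chi_j(D)\}$ reaches $\Pi=\Pi(D)$. In turn, $\operatorname{adj}(D+\Pi)/\max\{\tau,\det(D+\Pi)\}-\Pi$ reaches $D^+$. □

The next result reaches the limit itself. It covers singular zeros, such as the one behind $x^{1/3}$ in Example 2.2.

**Proposition 4.2** *Let the family $\zeta(c,\tau)\in\mathbb R^k$ converge to $\zeta^*=\zeta^*(c)$ for every $c\in C_0$, and let $e_1,\dots,e_s$ be polynomials in $(c,\zeta)$. Put*

$$\rho(\zeta)\triangleq\sum_{i:\ e_i(c,\zeta^*)=0}|e_i(c,\zeta)|.$$

*If, for every $c\in C_0$, one has $\|\zeta-\zeta^*\|^d=O(\rho(\zeta))$ for all $\zeta\in\mathbb R^k$ near $\zeta^*$, then some family reaches $\zeta^*$.*

**Proof.** *Step 1: deflation.* We construct polynomial maps $e^0,\dots,e^d$ that vanish at $\zeta^*$. They involve indicators, which are reached one after the other by Lemma 4.1 (i) and are then appended to the parameter $c$. We suppress $c$ in the notation.

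Let $e^0$ consist of the $e_i$, each multiplied by the indicator of $e_i(\zeta^*)=0$. Given $e^j$ with $j<d$, let $J_j$ be its Jacobian with respect to $\zeta$, and let $K_j\triangleq\ker J_j(\zeta^*)$. By (3) we can reach the indicators $b_{j\nu}$ of $\dim K_j=\nu$. Put

$$N_j\triangleq\sum_\nu b_{j\nu}A_\nu(J_j^TJ_j),\qquad e^{j+1}\triangleq\big(e^j,\ J_jN_0N_1\cdots N_j\big).$$

The spaces $K_j$ decrease with $j$. By (3), $(N_0\cdots N_j)(\zeta^*)$ is therefore a positive multiple of the projector onto $K_j$, and $e^{j+1}(\zeta^*)=0$. As $d$ is fixed, all these maps have programs of polynomial length.

We claim that $K_{d-1}=\{0\}$. Suppose that $0\ne v\in K_{d-1}$, and let $\gamma$ solve

$$\gamma'=(N_0\cdots N_{d-1})(\gamma)\,v,\qquad\gamma(0)=\zeta^*.$$

Then $\gamma'(0)\ne0$. For $j<d$ we have, along $\gamma$,

$$\frac{\mathrm d}{\mathrm dt}e^j(\gamma(t))=(J_jN_0\cdots N_j)(N_{j+1}\cdots N_{d-1})v=O\big(\|e^{j+1}(\gamma(t))\|\big).$$

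Starting from $e^d(\gamma(t))=O(t)$ and integrating $d$ times, we get $e^0(\gamma(t))=O(t^{d+1})$. This contradicts the hypothesis. Hence $e\triangleq e^{d-1}$ has a Jacobian $J$ that is injective at $\zeta^*$.

*Step 2: a Newton equation that is always uniquely solvable.* Let $z=\zeta(c,\tau^E)$ be as in Lemma 4.1. For a large exponent $E'$, the number $H\triangleq(2+\|c\|^2+\|z\|^2)^{E'}$ satisfies

$$\|J(z+w)-J(z)\|\le H\|w\|_\infty\qquad\text{whenever }\|w\|_\infty\le1.$$

Indeed, the degree of $e$ and the bit lengths of its coefficients are at most exponential in the size of its program. With $|\cdot|_1$ denoting the sum of the absolute entries, put

$$B\triangleq(J(z)^TJ(z)+\tau I)^{-1}J(z)^T,\qquad\sigma\triangleq|I-BJ(z)|_1+\tau H|B|_1.$$

The map $\omega\mapsto\omega-\tau^{-1}Be(z+\tau\omega)$ is $\sigma$-Lipschitz on $[-1,1]^k$. For every value of the parameters, the right-hand side of

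$$\omega=\operatorname{proj}_{[-1,1]^k}\left(\frac{\omega-\tau^{-1}Be(z+\tau\omega)}{\max\{1,2\sigma\}}\right)\tag{4}$$

is thus a $\frac12$-contraction of the cube. It is locally Lipschitz in the parameters, uniformly in $\omega$. So (4) has a unique solution, which is locally Lipschitz in the parameters, and $z+\tau\omega$ is a family.

Now let $c\in C_0$ and $\tau\searrow0$. Then $B\to J(\zeta^*)^+$ and $\sigma\to0$. Moreover $(\zeta^*-z)/\tau=O(\tau)$. For small $\tau$ this vector lies in the cube and solves (4), so that $z+\tau\omega=\zeta^*$. □

### 4.2 Programs with a KKT point

Consider the program

$$\underset{y\in\mathbb R^k}{\text{minimize}}\ \ g_0(y)\quad\text{s.t.}\quad g_i(y)\le0,\quad i=1,\dots,m.\tag{5}$$

Its parameter $c$ is the vector of all coefficients. For the rest of this section, $C$ is the set of those $c$ for which $g_0,\dots,g_m$ are convex polynomials of degree at most $d$.

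For a polynomial $g$ with $\nabla g(y)=\sum_\alpha c_\alpha y^\alpha$, put $D(g)\triangleq\sum_\alpha c_\alpha c_\alpha^T$. Then $\ker D(g)$ is the space of translations that leave $g$ invariant. A polynomial that is constant on a segment is constant on the line through it. A finite convex function that is constant on a line is constant on every parallel line [18, Section 8]. Hence, for a convex polynomial $g$,

$$g\text{ is constant on }[y,y']\iff y'-y\in\ker D(g).\tag{6}$$

**Proposition 4.3** *Let $C_0\subseteq C$ consist of the programs (5) that have a KKT point, and let $(y^*,\lambda^*)$ be the KKT point of least norm. Put*

$$I\triangleq\{0\}\cup\{i\mid\lambda_i^*>0\},\qquad W\triangleq\bigcap_{i\in I}\ker D(g_i).$$

*There is a family that converges to $y^*$. Moreover, there are families that reach*

- *the indicators $\beta_i$ of $i\in I$, with values in $[0,1]$,*
- *the multiplier $\lambda^*$,*
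- *the projection $a$ of $y^*$ onto $W^\perp$, and hence the optimal value $g_0(a)$.*

**Proof.** *Step 1: Tikhonov regularization.* The equations

$$\tau y+\nabla g_0(y)+\sum_{i=1}^m\lambda_i\nabla g_i(y)=0,\qquad\tau\lambda_i=\max\{0,g_i(y)\}$$

say that $y$ minimizes $g_0+\frac\tau2\|\bullet\|^2+\frac1{2\tau}\sum_{i\ge1}\max\{0,g_i\}^2$. The gradient of this function is $\tau$-strongly monotone in $y$ and locally Lipschitz in $(c,\tau,y)$. So $z_\tau=(y,\lambda)$ is unique and locally Lipschitz on $C\times T$, and it is a family.

The KKT points solve a monotone variational inequality on $\mathbb R^k\times\mathbb R^m_+$. The point $z_\tau$ solves it after $\tau$ times the identity is added to the operator. Monotonicity gives $z_\tau^T(\bar z-z_\tau)\ge0$, hence $\|z_\tau\|\le\|\bar z\|$, for every KKT point $\bar z$. All accumulation points of $z_\tau$ as $\tau\searrow0$ are KKT points, so $z_\tau\to(y^*,\lambda^*)$.

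By Lemma 4.1 we reach the $\beta_i$ and the projector $\Pi=\Pi(\sum_i\beta_iD(g_i))$ onto $W$. We append them to the parameter. The family $y-\Pi y$ converges to $a$. For $i\in I$, the values and gradients of $g_i$ at $a$ and at $y^*$ agree.

*Step 2: the point $a$.* Let $\Gamma(\zeta)$ be the matrix with columns $\beta_i\nabla g_i(\zeta)$, $i=0,\dots,m$. We apply Proposition 4.2 to the entries of

$$\Pi\zeta,\qquad\beta_ig_i(\zeta)\quad(i\ge1),\qquad\Gamma(\zeta)A_j(\Gamma(\zeta)^T\Gamma(\zeta))\quad(j=0,\dots,m+1).$$

Write $\zeta=a+v$ with $v$ small. We must show that $\|v\|^d=O(\rho)$.

The first two groups vanish at $a$. By (3), so does the matrix with $j=\nu\triangleq\dim\ker\Gamma(a)$. Put $\mu\triangleq A_\nu(\Gamma(\zeta)^T\Gamma(\zeta))\,(1,\lambda^*)$. Since $(1,\lambda^*)\in\ker\Gamma(a)$, the vector $\mu$ tends to a positive multiple of $(1,\lambda^*)$ as $v\to0$. Thus the $\mu_i$ with $i\in I$ stay between positive constants, and $\sum_{i\in I}\mu_i\nabla g_i(\zeta)=O(\rho)$.

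For $i\in I$ consider the convex polynomial $p_i(t)\triangleq g_i(a+tv)-g_i(a)$. Multiplying the last relation by $v$ gives

$$\sum_{i\in I}\mu_ip_i'(1)=O(\rho).\tag{7}$$

For $i\in I\setminus\{0\}$ we have $|p_i(1)|\le\rho$. Since $a$ minimizes $g_0+\sum_i\lambda_i^*g_i$, we also have $p_0(1)\ge-O(\rho)$. Convexity yields $p_i'(1)\ge p_i(1)\ge-O(\rho)$ for all $i\in I$. Together with (7), this shows that all $p_i'(1)$ and $p_i(1)$ are $O(\rho)$.

On $[0,1]$ we have $p_i(1)-(1-t)p_i'(1)\le p_i(t)\le tp_i(1)$. So $p_i$ is uniformly $O(\rho)$ there, and hence so are its coefficients.

These coefficients are homogeneous forms in $v$ of degrees $1,\dots,d$, and they depend only on $v-\Pi v$. By (6) they have no common zero on the unit sphere of $W^\perp$. Therefore $\|v-\Pi v\|^d=O(\rho)$. Finally, $\|\Pi v\|=\|\Pi\zeta\|\le\rho$. Hence $a$ is reached.

*Step 3: the multiplier.* Consider the solutions $\lambda$ of $\nabla g_0(a)+\sum_i\lambda_i\nabla g_i(a)=0$ that are supported in $I$. Those near $\lambda^*$ are KKT multipliers at $y^*$. So $\lambda^*$ minimizes the norm on this affine space locally, hence globally. With $\hat\Gamma$ denoting $\Gamma(a)$ without its column $i=0$, we obtain

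$$\lambda^*=-(\hat\Gamma^T\hat\Gamma)^+\hat\Gamma^T\nabla g_0(a),$$

and Lemma 4.1 (ii) applies. □

### 4.3 Programs without a constraint qualification

The point $a$ above need not be feasible, and nothing tells us yet whether a given $\tau$ is small enough. Facial reduction supplies both a feasible point and a test.

**Proposition 4.4** *There are real-valued families $v$ and $r\ge0$ on $C$ such that:*

*(i) if $r(c,\tau)=0$, then $v(c,\tau)$ is the optimal value of (5);*

*(ii) if the feasible set of (5) is nonempty and bounded, then $r(c,\tau)=0$ for all sufficiently small $\tau$.*

**Proof.** *Step 1: a certificate.* Let the $G_i$ be convex polynomials and $Z\triangleq\{G\le0\}$. Let $y\in Z$, and let $D$ be symmetric with $Z-y\subseteq\ker D$. Suppose that

$$\lambda\ge0,\qquad\sum_i\lambda_iG_i(y)=0,\qquad\sum_i\lambda_i\nabla G_i(y)\in\operatorname{range}D.\tag{8}$$

The gradient inequality gives $\sum_i\lambda_iG_i\ge0$ on $Z$. In view of (6),

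$$\lambda_i>0\ \Longrightarrow\ G_i=0\text{ on }Z\ \text{ and }\ Z-y\subseteq\ker D(G_i).\tag{9}$$

Now take $G_0=g_0-v$ and $G_i=g_i$ for $i\ge1$. A *certificate* for $v$ consists of $y$, a scalar $\xi$, and vectors $\lambda^j\ge0$ and $\eta^j$ for $j=1,\dots,m+1$, such that

$$G(y)\le0,\qquad\sum_i\lambda_i^jG_i(y)=0,\qquad\sum_i\lambda_i^j\nabla G_i(y)=D^{j-1}\eta^j,\qquad\xi\sum_j\lambda_0^j=1,\tag{10}$$

where $D^j\triangleq\sum_{l\le j}\sum_i\lambda_i^lD(G_i)$ and $D^0=0$.

By (9) and induction, $Z-y\subseteq\ker D^j$ for all $j$. Since some $\lambda^j_0$ is positive, $G_0$ vanishes on the nonempty set $Z$. So a certificate proves that $v$ is the optimal value.

*Step 2: facial reduction by families.* Let $G_1,\dots,G_s$ be convex polynomials of degree at most $d$, with $Z=\{G\le0\}$ nonempty and bounded. We update a state $(a,D,\delta)$, which is initially zero. For all $\tau$ we keep $\delta\in[0,1]^s$. The reached values will satisfy $\delta\in\{0,1\}^s$, $D\succeq0$ and

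$$Z\subseteq a+\ker D,\qquad G_i=0\text{ on }a+\ker D\ \text{ if }\delta_i=1.\tag{11}$$

In round $j$ we reach $\Pi=\Pi(D)$, put $\hat G_i(z)\triangleq(1-\delta_i)G_i(a+\Pi z)-\delta_i$, and consider

$$\underset{z,\theta}{\text{minimize}}\ \ \theta\quad\text{s.t.}\quad\hat G_i(z)\le\theta\quad(i=1,\dots,s),\qquad-1\le\theta.\tag{12}$$

The data of (12) are convex for all $\tau$, and their coefficients are liftable because $d$ is fixed. From here on we argue with the reached values.

By (11), the map $z\mapsto a+\Pi z$ sends $\{\hat G\le0\}$ onto the compact set $Z$. So (12) attains its optimal value $\theta^*\in[-1,0]$. As it has a Slater point, it has a KKT point.

Let $(z^*,\theta^*)$ be the optimal point from Proposition 4.3, and let $(z^\circ,\theta^*)$ be its projection onto $W^\perp$. The last component is unchanged because translations in $W$ preserve the objective $\theta$. We reach $z^\circ$ and $\theta^*$, as well as the multipliers $\lambda^*_i$ and indicators $\beta_i$ of the first $s$ constraints. By Lemma 4.1 (i) we also reach the indicator $b$ of $\theta^*=0$. Set $\lambda^j\triangleq b\lambda^*$ and update

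$$a\leftarrow a+b\,\Pi z^\circ,\qquad D\leftarrow D+\sum_i\lambda^j_iD(G_i),\qquad\delta_i\leftarrow\max\{\delta_i,b\beta_i\}.$$

If $\theta^*<0$, then $\lambda^j=0$ and the state does not change.

If $\theta^*=0$, the constraints of the form $-1\le\theta$ are inactive. So $\lambda^j$ has sum one and is supported on indices with $\delta_i=0$. In terms of the old state, the KKT conditions give (8) at the point $y^*\triangleq a+\Pi z^*\in Z$. By (9), each $G_i$ with $\lambda_i^j>0$ vanishes on $Z$ and has a constant gradient there. Hence (8) holds at *every* $y\in Z$.

For the same indices, the definition of $W$ and (6) give $\Pi(z^\circ-z^*)\in\ker D(G_i)$. The new affine space $a+\ker D$ therefore passes through $y^*$ and lies in the old one. So (9) shows that (11) persists.

A round with $\theta^*=0$ switches at least one $\delta_i$ to one. Thus round $s+1$ has $\theta^*<0$. In that round, let $z(\tau)$ be the family that converges to $z^*$, and put $y(\tau)\triangleq a+\Pi z(\tau)$. For small $\tau$,

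$$y(\tau)\in Z,\qquad G_i(y(\tau))<0\ \text{ whenever }\sum_j\lambda_i^j=0.\tag{13}$$

*Step 3: assembly.* Apply Step 2 to $g_1,\dots,g_m$. With the final state, the problem of minimizing $g_0(a+\Pi z)$ subject to $\hat G(z)\le0$ has a Slater point and attains the optimal value of (5). By Proposition 4.3, a family $v$ reaches this value.

Apply Step 2 again, now to $g_0-v,g_1,\dots,g_m$. This yields families $y$ and $\lambda^j$. Put

$$\eta^j\triangleq(D^{j-1})^+\sum_i\lambda_i^j\nabla G_i(y),\qquad\xi\triangleq1\Big/\max\Big\{\tau,\sum_j\lambda_0^j\Big\},$$

using the family of Lemma 4.1 (ii) for the pseudoinverse. Let $r$ be the sum of the absolute violations of (10) and of $\lambda^j\ge0$. All these families are defined on the whole of $C$, and they form a chain of polynomial length.

Assertion (i) follows from Step 1. Under the hypothesis of (ii), $v$ is exact for small $\tau$, so that $G_0=g_0-v$ vanishes on $Z$. Then (13) forces $\sum_j\lambda_0^j>0$. The other conditions in (10) hold by Step 2. □

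## 5 The single-level version of (PBP$_\varepsilon$)

It remains to remove $\tau$. We let the residual of one attempt determine the parameter of the next, and we scale each attempt so that its variables vanish together with its parameter.

**Proposition 5.1** *Let $\psi:X\to\mathbb R$ be continuous. Let $v$ and $r\ge0$ be families on $X$ such that*

*(a) $r(x,\tau)=0$ implies $v(x,\tau)=\psi(x)$;*

*(b) for every $x\in X$, $r(x,\tau)=0$ for all sufficiently small $\tau$.*

*Then one can construct in polynomial time a system whose solution set is $\{(x,\psi(x),u(x))\mid x\in X\}$ for a continuous map $u$. If $\psi$ is Lipschitz, then $u$ is nonexpansive.*

**Proof.** *Step 1: extension to $\tau=0$.* Let $U(x,\tau)$ be the solution of a joint lift of $v$ and $r$. It is bounded and Lipschitz on each compact set $X\times[s,\frac12]$ with $s>0$. We apply Lemma 3.1 (i) twice:

- to points, with $\alpha=\tau$ and $\beta=1/(1+\|U\|)$;
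- to pairs of distinct points, with $\alpha=\min\{\tau,\tau'\}$ and the difference quotient in place of $\|U\|$.

For a large exponent $E_0$ and $0<\tau'\le\tau$ we obtain

$$\|U(x,\tau)\|\le\tau^{-E_0},\qquad\|U(x,\tau)-U(x',\tau')\|\le\tau'^{-E_0}\|(x,\tau)-(x',\tau')\|.$$

Put $\kappa\triangleq\tau^{2E_0}$, $w(x,\tau)\triangleq\kappa U(x,\tau)$ and $w(x,0)\triangleq0$. Then $\|w\|\le\tau$. Moreover,

$$\|w(x,\tau)-w(x',\tau')\|\le(\kappa-\kappa')\|U(x,\tau)\|+\kappa'\|U(x,\tau)-U(x',\tau')\|\le(2E_0+1)\|(x,\tau)-(x',\tau')\|.$$

So $w$ is Lipschitz on $X\times[0,\frac12]$.

It is also liftable there. Replace each constraint polynomial $P(x,\tau,U)$ by the polynomial $\kappa^2P(x,\tau,w/\kappa)$, and add $\|w\|^2\le\tau^2$. For $\tau>0$ the only solution is $\kappa U(x,\tau)$, and for $\tau=0$ it is $0$.

We write $R=\kappa r$ and $V=\kappa v$ for the corresponding components of $w$. Note that $0\le R\le\tau$.

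*Step 2: a positive residual reveals a small polynomial value.* The set $\{(x,\tau)\in X\times T\mid R=0\}$ has polynomial format. Let $\mathcal P$ be the polynomials in such a description, and let $\mathcal Q\subseteq\mathbb Z[x]$ be the set of their coefficients with respect to $\tau$. These sets appear only in the analysis and are never computed.

Lemma 3.1 (i), with $\alpha=\frac12$ and $\beta=1/(1+\|x\|)$, gives a doubly exponential bound on $\|x\|$ over $X$. Hence, for a large exponent $E_1$, the absolute coefficients of $P(x,\bullet)$ have sum less than $2^{E_1-1}$ for all $x\in X$ and $P\in\mathcal P$.

Let $0<s\le\frac12$, and suppose that every $Q\in\mathcal Q$ satisfies $Q(x)=0$ or $|Q(x)|\ge s$. On $(0,s^{E_1}]$, each $P(x,\bullet)$ then vanishes identically or is dominated by its lowest nonzero term. All signs are constant on this interval, so (b) gives

$$R(x,\tau)=0\qquad\text{for }0\le\tau\le s^{E_1}.\tag{14}$$

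For $\mathcal I\subseteq\mathcal Q$ consider the compact set

$$Z_{\mathcal I}\triangleq\{(x,s,\tau)\mid x\in X,\ 0\le s\le\tfrac12,\ 0\le\tau\le s^{E_1},\ |Q(x)|\ge s\ \ \forall Q\in\mathcal Q\setminus\mathcal I\}.$$

On it take $\alpha=R(x,\tau)$ and $\beta=\max_{Q\in\mathcal I}|Q(x)|$, with $\beta=0$ if $\mathcal I$ is empty. By (14), $\beta=0$ implies $\alpha=0$. The formats are polynomial, uniformly in $\mathcal I$. So Lemma 3.1 (i) gives $\beta\ge\alpha^{E_2}$, with one large exponent $E_2$ for all $\mathcal I$.

Given $x\in X$ and $0<\tau\le2^{-E_1}$, choose $s=\tau^{1/E_1}$ and $\mathcal I=\{Q\mid|Q(x)|<s\}$. We conclude that

$$R(x,\tau)>0\ \Longrightarrow\ R(x,\tau)^{E_2}\le|Q(x)|<\tau^{1/E_1}\ \text{ for some }Q\in\mathcal Q.\tag{15}$$

*Step 3: $n+1$ attempts suffice.* Let $E_3$ be a large exponent for which Lemma 3.1 (iii) applies to the members of $\mathcal Q$. Put $E\triangleq E_1E_2E_3$ and

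$$\tau_0\triangleq2^{-E},\qquad R_j\triangleq R(x,\tau_j),\qquad\tau_{j+1}\triangleq R_j^E.$$

By Step 1, the $\tau_j$ and $w(x,\tau_j)$ for $j=0,\dots,n$ are liftable Lipschitz functions of $x$, and $\tau_{j+1}\le\tau_j$.

Suppose that $R_0,\dots,R_n$ are all positive. Then (15) provides $Q_j\in\mathcal Q$ with $0<R_j^{E_2}\le|Q_j(x)|<\tau_j^{1/E_1}$. It follows that

$$|Q_0(x)|<2^{-E_3},\qquad|Q_{j+1}(x)|<R_j^{E_2E_3}\le|Q_j(x)|^{E_3},$$

which contradicts Lemma 3.1 (iii). So some $j\le n$ has $R_j=0$, and the least such $j$ has $\tau_j>0$.

*Step 4: reading off the value.* By (a) and (b), $t=\psi(x)$ holds if and only if $r(x,\tau)=0$ and $v(x,\tau)=t$ for some $\tau\in T$. So the graph of $\psi$ has polynomial format.

The function $\kappa\psi-V$ is continuous on $X\times[0,\frac12]$ and vanishes wherever $R$ does. By Lemma 3.1 (i), for a large exponent $E_4$, the value $t=\psi(x)$ satisfies

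$$\min\big\{\tfrac12,\ |\tau_j^{2E_0}t-V(x,\tau_j)|\big\}^{E_4}\le R_j,\qquad j=0,\dots,n.\tag{16}$$

Conversely, at an index with $\tau_j>0$ and $R_j=0$, inequality (16) forces $t=v(x,\tau_j)=\psi(x)$.

We combine the constraints defining $X$, the lifts from Step 3, and (16) into one system. Its solutions $\tilde u$, which include $x$ and $t$ as components, are in bijection with the points $x\in X$. Every component is a Lipschitz function of $(x,\psi(x))$. So $\tilde u(x)$ is continuous, and it is Lipschitz if $\psi$ is.

*Step 5: normalization.* If $\tilde u$ is Lipschitz, its constant is at most $2^{E_5}$ for a large exponent $E_5$. This follows from Lemma 3.1 (i), applied to difference quotients with $\alpha=\frac12$.

Whether or not $\psi$ is Lipschitz, generate the constant $\eta=2^{-E_5}$ by squarings and pass to the variables $\hat u=\eta\tilde u$. Each constraint polynomial $P(\tilde u)$ becomes the quadratic form $\eta^2P(\hat u/\eta)$ in $(\eta,\hat u)$. Add the variables $x,t$ and the equations $\hat x=\eta x$, $\hat t=\eta t$. The vector $u$ that consists of $\hat u$ and the constants has the required properties. □

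**Proof of Theorem 2.3.** Apply Proposition 4.4 to the lower level problem (1), whose coefficients are polynomials in $x$. This gives families $v_1,r_1$ on $X$. Apply it again to

$$\underset{y}{\text{minimize}}\ \ -F(x,y)\quad\text{s.t.}\quad h(x,y)\le0,\quad f(x,y)-v_1-\varepsilon\le0,$$

whose data are convex for every value of $v_1$. This gives families $v_2,r_2$.

If $r_1+r_2=0$, then $v_1=\varphi(x)$ and hence $-v_2=\psi_\varepsilon(x)$. For fixed $x$ and small $\tau$ we have $r_1=0$. The second program then no longer depends on $\tau$, and its feasible set $S_\varepsilon(x)$ is nonempty and bounded. So $r_2=0$ for small $\tau$ as well.

Proposition 5.1, with $v=-v_2$ and $r=r_1+r_2$, yields (i) and (ii). The last assertion follows from Proposition 2.1. □

## 6 Relations between the problems

The first consequence is immediate, since $\Lambda$ is a homeomorphism that preserves objective values.

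**Corollary 6.1** *Let $\psi_\varepsilon$ be continuous on $X$. Then $\Omega$ is compact, and $\Lambda$ maps the global, local and strict local minimal points of* (PBP$_\varepsilon$) *bijectively onto those of* (SL$_\varepsilon$). *The lower level sets of the two objectives are homeomorphic.*

Inequality (2) also transfers first order information. Let $\Psi$ equal $\psi_\varepsilon$ on $X$ and $+\infty$ elsewhere, and let $e_t=(0,1,0)$ be the gradient of the objective of (SL$_\varepsilon$).

**Corollary 6.2** *Let $\psi_\varepsilon$ be Lipschitz on $X$ with constant $\ell$. The following relations hold for every $x\in X$:*

*(i) for every $v\in\mathbb R^n$,*

$$v\in\hat\partial\Psi(x)\iff(v,-1,0)\in\hat N_\Omega(\Lambda(x)),\qquad v\in\partial\Psi(x)\iff(v,-1,0)\in N_\Omega(\Lambda(x));$$

*in particular, the regular (Bouligand) stationary points of the two problems correspond, and so do the limiting ones;*

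*(ii) the stationarity measures satisfy*

$$\operatorname{dist}(-e_t,N_\Omega(\Lambda(x)))\le\operatorname{dist}(0,\partial\Psi(x))\le\sqrt{2+\ell^2}\,\operatorname{dist}(-e_t,N_\Omega(\Lambda(x)));$$

*(iii) a local growth condition of a given order, or a Kurdyka–Łojasiewicz inequality with a given exponent, holds for* (PBP$_\varepsilon$) *at $x$ if and only if it holds for* (SL$_\varepsilon$) *at $\Lambda(x)$.*

**Proof.** The slope of a lower semicontinuous function $\vartheta$ at a point $z$ of its domain is

$$|\nabla\vartheta|(z)\triangleq\limsup_{z'\to z}\frac{\max\{0,\vartheta(z)-\vartheta(z')\}}{\|z-z'\|}.$$

It vanishes exactly if $0\in\hat\partial\vartheta(z)$. Moreover, $\operatorname{dist}(0,\partial\vartheta(z))$ is the smallest limit of $|\nabla\vartheta|(z^k)$ along sequences with $(z^k,\vartheta(z^k))\to(z,\vartheta(z))$ [9, Section 4].

Take $\vartheta(x)=\Psi(x)-v^Tx$. Let $\Theta$ equal $t-v^Tx$ on $\Omega$ and $+\infty$ elsewhere. Then $\Theta\circ\Lambda=\vartheta$ on $X$, and (2) gives

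$$|\nabla\Theta|(\Lambda(x))\le|\nabla\vartheta|(x)\le\sqrt{2+\ell^2}\,|\nabla\Theta|(\Lambda(x)).$$

The subdifferentials of $\Theta$ are the normal cones to $\Omega$ shifted by $(-v,1,0)$. This proves (i) and (ii). Assertion (iii) follows from (2) and (ii). □

The standard versions, which keep $y$ as a variable, are covered as well.

**Corollary 6.3** *Let Slater's condition hold, and let $\varepsilon>0$ be rational. Consider the feasible sets*

$$\{(x,y)\mid x\in X,\ y\in S_0(x)\}\quad\text{and}\quad\{(x,y)\mid x\in X,\ y\in S_\varepsilon(x),\ F(x,y)=\psi_\varepsilon(x)\}$$

*of the standard optimistic problem and of the standard pessimistic problem of [13]. For each of them one can compute in polynomial time a system whose solution set is mapped onto it by a bi-Lipschitz coordinate projection.*

**Proof.** For $F=-f$ one has $\psi_0=-\varphi$. So Theorem 2.3 and Proposition 2.1 provide lifts of both $\varphi$ and $\psi_\varepsilon$. For the first set, add $h\le0$ and $f\le\varphi$. For the second, add $h\le0$, $f\le\varphi+\varepsilon$ and $F=\psi_\varepsilon$. Both sets are compact, and all further variables are Lipschitz functions of $(x,y)$ on them. □

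**Remark 6.4** Corollary 6.2 concerns normal cones to $\Omega$, and not multipliers of its defining constraints. In general no bi-Lipschitz version can satisfy the usual constraint qualifications.

Take $X=[-1,1]^2$, $F=x^Ty$ and $f=0$, and let $M(x)$ be the unit disc, so that $\psi_\varepsilon(x)=\|x\|$. For any Lipschitz map $u$, the tangent cone to $\Lambda(X)$ at $\Lambda(0)$ projects onto $\{(x,t)\mid t=\|x\|\}$. Hence it is not a finite union of polyhedra. So Abadie's condition, including its MPCC variant, fails there for every description by finitely many smooth constraints. □

## 7 Final remarks

For convex polynomial followers of fixed degree, unstable optimal points and multipliers are no obstacle to an exact single-level version of polynomial size. Under the blanket assumptions, such a version can be made continuous or Lipschitz exactly when the pessimistic value function is.

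Concavity of $F(x,\bullet)$ cannot simply be dropped. With $X$ a point, $f=0$, $M$ a box and $F$ an arbitrary quadratic, deciding $\psi_\varepsilon\le0$ is coNP-hard. An extension of Theorem 2.3 to this case would reduce all of coNP to the existential theory of the reals.

Our construction is structural. Its coefficients are short, but its variables take doubly exponentially small values. We do not know whether a well scaled construction exists. We also leave open whether the dependence on $d$ can be made polynomial, and whether the theorem extends to semidefinite followers. For the latter question it would suffice to extend Proposition 4.4, since Proposition 5.1 does not use convexity.

## Appendix

### A Proof of Lemma 3.1

If a set described by sign conditions has empty interior, then each of its points is a zero of one of the nonzero polynomials in the description. Below, $\Delta$ bounds the degrees of the polynomials in question. For integer polynomials, $H$ bounds the sum of the absolute coefficients. In each case $\Delta$ and $\log_2H$ are at most $2^{L^{O(1)}}$.

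(i) The function $a(s)\triangleq\min\{1,\inf\{\beta(z)\mid\alpha(z)\ge s\}\}$ is positive and nondecreasing on $(0,\frac12]$, and its graph has format $L^{O(1)}$. For each $s$ we thus have $P(s,a(s))=0$ for a nonzero integer polynomial $P$ from its description. After dividing by a power of the second variable, we may assume $P(\bullet,0)\not\equiv0$. For $s\le1/(2H)$ this gives

$$\tfrac12s^\Delta\le|P(s,0)|=|P(s,0)-P(s,a(s))|\le Ha(s),$$

so that $a(s)\ge s^{\Delta+1}$. With $k=\lceil\log_2(2H)\rceil$, monotonicity yields $a(s)\ge a(s^k)\ge s^{k(\Delta+1)}$ for all $s\le\frac12$. It remains to note that $\beta(z)\ge a(\alpha(z))$ whenever $\alpha(z)>0$.

(ii) Put $b(\tau)=a(\tau)-a^*$. Multiply those describing polynomials that remain nonzero after the variables are fixed, and shift the second argument by $a^*$. We obtain a nonzero real polynomial $P$ of degree at most $\Delta=4^L$ with $P(\tau,b(\tau))=0$. After dividing by a power of $\tau$, we may assume $P(0,\bullet)\not\equiv0$. As $\tau\searrow0$,

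$$|b(\tau)|^\Delta=O(|P(0,b(\tau))|)=O(|P(0,b(\tau))-P(\tau,b(\tau))|)=O(\tau).$$

Any $E\ge2\Delta$ therefore works.

(iii) The image of $(Q_0,\dots,Q_n):\mathbb R^n\to\mathbb R^{n+1}$ has format $L^{O(1)}$ and empty interior. So $(Q_0(x),\dots,Q_n(x))$ is a zero of a nonzero integer polynomial $P$ with bounds $\Delta$ and $H$. Suppose that the numbers $a_j=|Q_j(x)|$ satisfy the stated inequalities, where $2^{E-\Delta}>H$.

Let $\mu$ be the lexicographically smallest exponent vector of $P$, with the last entry compared first. For any other exponent vector $\mu'$ of $P$, let $j$ be the last index at which the two differ. Then $\mu'_j>\mu_j$. With $a_{-1}\triangleq\frac12$ we get

$$a^{\mu'}/a^{\mu}\le a_j\,a_{j-1}^{-\Delta}\le a_{j-1}^{E-\Delta}\le2^{\Delta-E}<1/H.$$

The term with exponent $\mu$ therefore exceeds all other terms together in absolute value. So $P$ does not vanish at the point, which is a contradiction. □
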